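# Sharp Forward KL Guarantees for Parallel Tempering With a Variational Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational parallel tempering (PT) fits a reference distribution by minimizing the forward KL divergence $K$ to the target, while its efficiency is governed by the global communication barrier $\Lambda$. The existing justification for this choice bounds $\Lambda$ through the symmetric KL divergence, which can be arbitrarily large when $K$ is small. We prove that $\Lambda\le K+\log 2-\frac12$ for every pair of mutually absolutely continuous distributions. We also determine the worst case at each $K$. It is $\sqrt{2K/3}$ for $K\le\frac16$ and $K+\frac16$ for $K\ge\frac16$, up to an additive error of at most $0.027\min\{1,6K\}^{3/2}$. Under efficient local exploration, $O(1+K)$ chains therefore give a restart rate of at least $1/(4K+3)$. Finally, we show that moment matching in stabilized PT converges under a first moment condition, and at the iterated logarithm rate under a second moment condition. This needs neither stationary rounds nor any mixing assumption on the variational leg.

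## 1 Introduction

Parallel tempering (PT) samples from a difficult target $\pi_1$ by passing states along a path of distributions that begins at a tractable reference $q$. For non-reversible PT (NRPT), the rate at which reference draws arrive at the target is described by the *global communication barrier* (GCB) $\Lambda(q,\pi_1)$ [1]. Surjanovic, Syed, Bouchard-Côté and Campbell [2] proposed to lower the GCB by learning $q$ in an exponential family $\{q_\phi\}$. They minimize the forward divergence $\mathrm{KL}(\pi_1\|q_\phi)$, which reduces to matching moments.

Two theorems support their method. The first relates the KL minimizer $\phi_{\rm KL}$ to the GCB [2, Theorem 3.5]. If $|\log\pi_1-\log q_{\phi_0}|\le g$ for some $\phi_0$, then

$$\Lambda(q_{\phi_{\rm KL}},\pi_1)\le\sqrt{\tfrac12(K+R)}\le\sqrt{\tfrac12\Big(\mathbb E_1[g]+\sup_{\phi\in\Phi'}\mathbb E_\phi[g]\Big)}.\tag{1}$$

Here $K$ and $R$ are the forward and reverse divergences at $\phi_{\rm KL}$, and $\Phi'$ contains the parameters that fit at least as well as $\phi_0$. The objective does not control $R$, so (1) can be arbitrarily large at any given value of $K>0$. The second theorem says that tuning converges to $\phi_{\rm KL}$ [2, Theorem 3.4]. It assumes stationary rounds, a spectral gap that is uniform in $\phi$, and a bounded sufficient statistic. The last condition excludes Gaussian references.

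In this work we strengthen both theorems. Our main result (Theorem 1) replaces (1) with a bound in $K$ alone. It needs no envelope $g$, moment condition or parametric family. It is optimal to within $0.027$ at every $K$, and its leading constant is exact both as $K\to0$ and as $K\to\infty$. We also obtain bounds in other divergences (Proposition 2) and a guarantee for finitely many chains (Proposition 3). We then show that tuning attains the bound in the limit, with all three of the above assumptions relaxed (Theorem 5). We close with examples, which include all log-concave targets of full support.

**Related work.** The GCB was introduced in [1]. The symmetric KL divergence was used as a surrogate for it in [3] and [2], and the resulting bound remains in use [4]. The closest later work is [5], which relates the GCB to mixing times and gives bounds on it through total variation distance (Proposition A.4 there). We find the best possible bound in terms of the total variation distance between the endpoints. Even that bound yields no better than $2K$ in the worst case, so Theorem 1 needs a different argument.

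The forward KL divergence is known to set the cost of other methods. Importance sampling typically needs about $e^K$ draws [6], and nested sampling takes about $K$ steps per live point [7]. Our lower bounds use nested conditioning, as in the latter. On the tuning side, combining a fixed kernel with an adaptive one is an established safeguard [8], and almost sure rates for increasingly rare adaptation are studied in [9]. Our convergence proof uses the operator perturbation method of Lezaud [10] and the reinitialization device of Andrieu, Moulines and Priouret [11].

## 2 Background

Throughout, every reference and the target $\pi_1$ are mutually absolutely continuous probability densities on a space $\mathcal X$. Given a reference $q$, let $\ell=\log(\pi_1/q)$. The annealing path starts at $q$ and passes through $\pi_\beta\propto q^{1-\beta}\pi_1^\beta$, $0<\beta\le1$. Let $L_\beta,L'_\beta$ be independent copies of $\ell(X)$ with $X\sim\pi_\beta$. The local and global communication barriers are

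$$\lambda(\beta)=\tfrac12\mathbb E|L_\beta-L_\beta'|,\qquad \Lambda=\Lambda(q,\pi_1)=\int_0^1\lambda(\beta)\,d\beta.$$

The GCB is symmetric in its arguments and additive over segments of the path. We write

$$K=\mathrm{KL}(\pi_1\|q),\qquad R=\mathrm{KL}(q\|\pi_1),\qquad \sigma^2(\beta)=\operatorname{Var}L_\beta .$$

NRPT runs one chain at each point of a schedule $\mathcal B_N$, where $0=\beta_0<\dots<\beta_N=1$. An iteration first applies an invariant local kernel to each chain independently. It then proposes swaps between neighbours, using the even pairs and the odd pairs in turn. The swap of $x^n$ and $x^{n+1}$ is accepted with probability $1\wedge\exp\{(\beta_{n+1}-\beta_n)(\ell(x^n)-\ell(x^{n+1}))\}$. Let $r_n$ be its rejection probability at stationarity.

The *restart rate* is the long-run number of reference draws that reach the target per iteration. As in [2], $q$ is *PT-suitable* if $|\ell|^3$ is integrable under $q$ and $\pi_1$. *Efficient local exploration* (ELE) means that the sampler is stationary and the values of $\ell$ before and after each local move are independent. Under these two conditions, the restart rate satisfies [1, Corollary 1 and Theorem 3]

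$$\tau(\mathcal B_N)=\Big(2+2\sum_{n=0}^{N-1}\frac{r_n}{1-r_n}\Big)^{-1}\longrightarrow\frac1{2+2\Lambda}\tag{2}$$

as the mesh of the schedule tends to zero. We use these conditions only to translate bounds into restart rates.

## 3 Guarantees for a variational reference

### 3.1 Forward KL as a bound on the GCB

Define the continuous increasing functions

$$G(k)=\begin{cases}\sqrt{2k/3},&0\le k\le\frac16,\\[2pt] k+\frac16,&k\ge\frac16,\end{cases}\qquad \overline G(k)=G(k)+\delta\min\{1,6k\}^{3/2},$$

where $\delta=\log2-\frac23<0.027$. Note that $\overline G(k)\le k+\log2-\frac12<k+0.194$.

**Theorem 1 (Worst-case GCB at a given forward KL).**

1. *Every reference $q$ and target $\pi_1$ satisfy*
$$\Lambda(q,\pi_1)\le\overline G\big(\mathrm{KL}(\pi_1\|q)\big).$$
2. *For all $k,\epsilon>0$, there are a target $\pi_1$ and a PT-suitable exponential family of full rank whose unique forward KL minimizer satisfies*
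$$\mathrm{KL}(\pi_1\|q_{\phi_{\rm KL}})\le k,\qquad\Lambda(q_{\phi_{\rm KL}},\pi_1)\ge G(k)-\epsilon.$$

In the setting of (1), we have $K\le\mathrm{KL}(\pi_1\|q_{\phi_0})\le\mathbb E_1[g]$. Hence $\Lambda(q_{\phi_{\rm KL}},\pi_1)\le\overline G(\mathbb E_1[g])$, and the supremum over $\Phi'$ is not needed. The theorem also applies away from the minimizer, and to references such as mixtures and normalizing flows. By symmetry, $\Lambda\le\overline G(R)$, so reverse KL variational inference has the same guarantee.

The difficulty in the proof is that $K=\int_0^1\beta\sigma^2(\beta)\,d\beta$ gives almost no weight to the reference end of the path. A direct use of Cauchy–Schwarz leaves the divergent factor $\int_0^1d\beta/\beta$. We avoid it by integrating by parts against $\beta(1-\beta)$ and using an exact formula for $\lambda'$.

### 3.2 Other divergences

When the reverse divergence is known, it can be used to sharpen the bound, and it enters only through a logarithm. The GCB is also controlled by the overlap of the two endpoints.

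**Proposition 2 (Further bounds on the GCB).** *Let $\mathrm{TV}=\frac12\int|q-\pi_1|$.*

1. *If $0<K,R<\infty$, then*
$$\Lambda^2\le\frac23\,\frac{KR\log(R/K)}{R-K}\le\frac23\sqrt{KR}\le\frac{K+R}3,$$
*where the first bound is read as $2K/3$ when $R=K$.*
2. *We have $\Lambda\le-2\log\int\sqrt{q\pi_1}+2\log2-1$. In particular, $\Lambda$ is always finite.*
3. *We have $\mathrm{TV}\le\Lambda\le-2\log(1-\mathrm{TV})$. For every $v\in(0,1)$, the lower bound is attained with $\mathrm{TV}=v$, and the upper bound is approached by pairs with $\mathrm{TV}\to v$.*

Part 1 is smaller than (1) by a factor of at least $\sqrt{3/2}$ in every instance. It also gives the usual $O(\sqrt d)$ growth for $d$-fold products. For the comparison made in the introduction, note that a target close to $q$ conditioned on an event has $\mathrm{TV}\approx1-e^{-K}$. Part 3 then gives about $2K$, whereas Theorem 1 gives $K+0.194$.

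### 3.3 Finitely many chains

The sum of the rejection rates converges to $\Lambda$ as the schedule is refined [1]. We show that it never exceeds $\Lambda$, which makes Theorem 1 usable at finite $N$.

**Proposition 3 (Restart rate with finitely many chains).** *Every schedule satisfies $r_n\le\int_{\beta_n}^{\beta_{n+1}}\lambda$. Suppose further that $q$ is PT-suitable, ELE holds and $N\ge2K+1$. Then a schedule that divides $\int_0^1\lambda$ into $N$ equal parts satisfies*

$$\tau(\mathcal B_N)\ge\frac1{4K+3}.$$

With this schedule and $N=\lceil 2K+1\rceil$, one restart costs $O((1+K)^2)$ local moves.

### 3.4 Tuning with a stabilizing fixed reference

Let $q_\phi=h\exp(\phi^\top\eta-A(\phi))$, $\phi\in\Phi$, be an exponential family of full rank with $\Phi$ open. Then $\nabla A$ is a diffeomorphism from $\Phi$ onto an open set. *Stabilized PT* [2] runs NRPT on a path from $q_\phi$ to $\pi_1$ and onward to a fixed reference $\pi_0$. We call the second part of the path, including the target chain, the *fixed leg*.

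Round $r$ uses the parameter $\hat\phi_r$ for $T_r=2^r$ iterations and records the average $\hat m_r$ of $\eta$ over the target chain. The number of chains is fixed. The schedules and local kernels may depend on earlier rounds.

The moment equation may have no solution, so we specify the update as in [11]. Fix compact sets $\Phi_1\subset\Phi_2\subset\dots\subset\Phi$, with $\hat\phi_1\in\Phi_1$, such that each compact subset of $\Phi$ lies in one of them. Start a counter at $j=1$. If $\nabla A(\phi)=\hat m_r$ has a solution in $\Phi_j$, take it as $\hat\phi_{r+1}$. Otherwise *reset*: put $\hat\phi_{r+1}=\hat\phi_1$ and increase $j$ by one.

**Assumption 4.**

1. *(Gap of the fixed leg.) There is $\kappa\in(0,1]$ such that, in each round, NRPT run on the fixed leg alone has absolute spectral gap at least $\kappa$. That is, the kernel of two consecutive iterations, the first of which proposes a swap with the target, has norm at most $1-\kappa$ on mean-zero $L^2$ functions.*
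2. *(Initialization.) There is a function $w$ on $\Phi$, bounded on compact sets, with the following property. Given the earlier rounds, the initial state of round $r$ has density at most $w(\hat\phi_r)$ with respect to that round's stationary law.*

Part 1 asks nothing of the variational leg. In contrast, a uniform gap for the whole sampler fails even in simple cases. Take $\pi_1=N(0,1)$ and $q_\phi=N(s^{-2},s^2)$, with one intermediate chain at $\beta=\frac12$ that uses random walk Metropolis with unit step size. Its distribution has width $O(s)$, and its mean is at distance about $1$ from that of $q_\phi$. As $s\to0$, its local moves and both of its swaps are rejected with probability tending to one, so the gap tends to zero.

Part 2 holds for stationary rounds, with $w=1$. It can also be enforced without sampling from $\pi_1$. Start all chains independently from a bounded density $\nu$, supported on a set $B$ where $\eta$ is bounded and $h,\pi_0,\pi_1$ are bounded away from zero. By Hölder's inequality, the normalizing constants along the path are at most one. Every annealed density is therefore at least $\min\{q_\phi,\pi_0,\pi_1\}$. We may take $w(\phi)$ to be $\sup\nu/\inf_B\min\{q_\phi,\pi_0,\pi_1\}$ raised to the number of chains.

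**Theorem 5 (Convergence of stabilized tuning).** *Suppose that Assumption 4 holds, $\mathbb E_1\|\eta\|<\infty$, and $\mathbb E_1[\eta]=\nabla A(\phi_{\rm KL})$ for some $\phi_{\rm KL}\in\Phi$. Let $K_*=\mathrm{KL}(\pi_1\|q_{\phi_{\rm KL}})$. The following hold almost surely.*

1. *There are finitely many resets, $\hat\phi_r\to\phi_{\rm KL}$, and $\limsup_r\Lambda(q_{\hat\phi_r},\pi_1)\le\overline G(K_*)$.*
2. *If $\mathbb E_1\|\eta\|^2<\infty$, then*
$$\limsup_{r\to\infty}\sqrt{\frac{T_r}{\log\log T_r}}\;\big\|\mathbb E_{\hat\phi_{r+1}}[\eta]-\mathbb E_1[\eta]\big\|\le9\sqrt{\frac{\operatorname{tr}\operatorname{Cov}_1(\eta)}\kappa},$$
*and $\Lambda(q_{\hat\phi_r},\pi_1)\le\overline G\big(K_*+O(T_r^{-1}\log\log T_r)\big)$.*

The first moment is needed even to state the limiting moment equation. The rate improves on the $T_r^{-1/2+\epsilon}$ of [2], and its order is optimal. Indeed, with exact local samplers and a statistic that is $N(0,1)$ under $\pi_1$, the $\hat m_r$ are independent $N(0,1/T_r)$ variables and the limit superior is $\sqrt2$. The proof also covers PT with a single reference if, as in [2], the gap condition is placed on the whole sampler.

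## 4 Examples

**Correlated normal target.** Consider a bivariate normal target with unit variances and correlation $\rho$, fitted with a diagonal normal reference. Then $K=-\frac12\log(1-\rho^2)$. The bound derived from (1) in [2, Appendix D] grows like $(1-\rho)^{-1/2}$, while ours grows logarithmically.

| $\rho$ | Bound in [2] | Theorem 1 | GCB estimate reported in [2] |
|---|---|---|---|
| 0.90 | 3.14 | 1.03 | 0.8 |
| 0.95 | 4.49 | 1.36 | 1.0 |
| 0.99 | 10.05 | 2.16 | 1.5 |

**Bimodal target.** Let $\pi_1=\frac12N(-\mu,1)+\frac12N(\mu,1)$ and $q=N(0,1+\mu^2)$. Concavity of entropy gives $K\le\frac12\log(1+\mu^2)$. At $\mu=100$, Theorem 1 gives $\Lambda<4.8$, against a bound of about $32$ in [2]. We do not compare with the GCB estimates reported for this example, since the estimate $2.3$ at $\mu=5$ exceeds the upper bound $1.7$ stated beside it.

**Log-concave targets.** For these targets $R$ has no bound in terms of the dimension. Theorem 1 nevertheless gives a guarantee that involves no smoothness or condition number.

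**Proposition 6 (Log-concave targets).** *Let $\pi_1$ range over positive log-concave densities on $\mathbb R^d$, and let $q$ be the normal distribution with the same mean and covariance. For a universal constant $C$,*

$$0.08\,d\le\sup_{\pi_1}\Lambda(q,\pi_1)\le Cd.$$

## 5 Conclusion

The objective minimized by variational PT bounds the communication barrier on its own, and the worst case lies between $G$ and $\overline G$. Stabilized tuning reaches this guarantee whenever the fixed leg has a gap and the rounds are suitably initialized. We have not identified the exact worst case within the remaining band of width $0.027$. Our statements about restart rates rely on ELE, although the bounds on $\Lambda$ and Theorem 5 do not. Assumption 4 covers stationary and freshly initialized rounds, and extending Theorem 5 to rounds that continue from the previous final state is left open.

## A Preliminary results

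Let $\psi(\beta)=\log\int q^{1-\beta}\pi_1^\beta$. The integrand is at most $q+\pi_1$. By dominated convergence, $\psi$ is continuous on $[0,1]$ and the path is continuous in total variation. The function $\psi$ is convex and vanishes at $0$ and $1$. For $0<\beta<1$, the variable $L_\beta$ has exponential moments, so we may differentiate under expectations. In particular, $\psi'=\mathbb EL_\beta$ and $\psi''=\sigma^2$.

Let $y_\beta$ be the quantile function of $L_\beta-\mathbb EL_\beta$. With $U$ uniform on $(0,1)$, put

$$Y=y_\beta(U),\qquad W=2U-1.$$

Thus $W$ is uniform on $(-1,1)$, even when $L_\beta$ has atoms. In the next lemma, part 1 is standard, and the inequality in part 2 is the classical bound on Gini's mean difference [12].

**Lemma A.1.**

1. *$K=\int_0^1\beta\sigma^2(\beta)\,d\beta$ and $R=\int_0^1(1-\beta)\sigma^2(\beta)\,d\beta$.*
2. *For $0<\beta<1$, we have $\lambda(\beta)=\mathbb E[WY]\le\sigma(\beta)/\sqrt3$ and $\lambda'(\beta)=\mathbb E[WY^2]$.*
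3. *For $0\le a<b\le1$, the probability of any event changes by at most $\int_a^b\lambda$ between the points $a$ and $b$ of the path.*

*Proof.* 1. The function $\beta\psi'-\psi$ has derivative $\beta\sigma^2$. It tends to $0$ as $\beta\downarrow0$, because convexity gives $\psi(\beta)\le\beta\psi'(\beta)\le\psi(2\beta)-\psi(\beta)$. It tends to $K$ as $\beta\uparrow1$, by monotone convergence applied to $\int\ell e^{\beta\ell}q$. The formula for $R$ follows by symmetry.

2. Let $(U',Y')$ be an independent copy of $(U,Y)$, and let $S=\operatorname{sign}(U-U')$. Then $|Y-Y'|=S(Y-Y')$ and $\mathbb E[S\mid U]=W$. By symmetry, $\lambda=\mathbb E[WY]$. The inequality follows from Cauchy–Schwarz and $\mathbb EW^2=\frac13$. The logarithmic derivative of the density $\pi_\beta\otimes\pi_\beta$ is $Y+Y'$, so

$$\lambda'=\tfrac12\mathbb E\big[|Y-Y'|(Y+Y')\big]=\tfrac12\mathbb E\big[S(Y^2-Y'^2)\big]=\mathbb E[WY^2].$$

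3. For an event $B$ and independent $X,X'\sim\pi_\beta$,

$$\Big|\frac d{d\beta}\pi_\beta(B)\Big|=\tfrac12\Big|\mathbb E\big[(\ell(X)-\ell(X'))(1_B(X)-1_B(X'))\big]\Big|\le\lambda(\beta).$$

Integrate, using continuity at the endpoints. ∎

Our extremal examples are built by adding points that the target almost excludes.

**Lemma A.2.** *Suppose $\ell$ is bounded, and fix $p\in(0,1)$. Add a point $\partial$ to $\mathcal X$ and set*

$$q^+=(1-p)q+p\delta_\partial,\qquad\pi_1^+=(1-\epsilon)\pi_1+\epsilon\delta_\partial.$$

*For each $\epsilon\in(0,1)$, the new pair has a bounded log density ratio. As $\epsilon\downarrow0$,*

$$\mathrm{KL}(\pi_1^+\|q^+)\to K-\log(1-p),\qquad\liminf\Lambda(q^+,\pi_1^+)\ge\Lambda+p.$$

*Proof.* The new divergence is $(1-\epsilon)\big(K+\log\frac{1-\epsilon}{1-p}\big)+\epsilon\log\frac\epsilon p$, which has the stated limit. For every $\beta>0$, we have $\pi_\beta^+(\partial)\to0$. Conditioned on $\mathcal X$, the law $\pi_\beta^+$ equals $\pi_\beta$, so $\lambda^+(\beta)\ge(1-\pi_\beta^+(\partial))^2\lambda(\beta)$. For $0<a<1$, Lemma A.1(3) gives

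$$\Lambda(q^+,\pi_1^+)\ge p-\pi_a^+(\partial)+\int_a^1(1-\pi_\beta^+(\partial))^2\lambda(\beta)\,d\beta.$$

Let $\epsilon\downarrow0$ using Fatou's lemma, and then let $a\downarrow0$. ∎

## B Proof of Theorem 1

### B.1 Upper bound

We may assume $0<K<\infty$. Write $1=2\beta+(\beta(1-\beta))'$ and integrate by parts. Dropping the nonpositive boundary term at $\epsilon$ gives

$$\int_\epsilon^{1-\epsilon}\lambda\le\int_\epsilon^{1-\epsilon}\big(2\beta\lambda-\beta(1-\beta)\lambda'\big)\,d\beta+\epsilon\lambda(1-\epsilon).\tag{3}$$

By Lemma A.1, $\lambda^2\le\sigma^2/3$ is integrable near $1$. Hence $\epsilon\lambda(1-\epsilon)\to0$ along some sequence $\epsilon\downarrow0$.

Fix $a\ge1$, so that $a+(1-\beta)W>0$. Lemma A.1(2) and the inequality $2WY-cY^2\le W^2/c$, valid for $c>0$, give

$$\begin{aligned}2\beta\lambda-\beta(1-\beta)\lambda'-a\beta\sigma^2&=\beta\,\mathbb E\big[2WY-(a+(1-\beta)W)Y^2\big]\\&\le\beta\,\mathbb E\Big[\frac{W^2}{a+(1-\beta)W}\Big]=\sum_{j\ge0}\frac{\beta(1-\beta)^{2j}}{(2j+3)\,a^{2j+1}}.\end{aligned}$$

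Insert this in (3), pass to the limit along the sequence, and use Lemma A.1(1). We obtain

$$\Lambda\le aK+\sum_{j\ge0}\frac{a^{-(2j+1)}}{(2j+1)(2j+2)(2j+3)}.$$

At $a=1$, the $j$th term equals $\frac12\big(\frac1{2j+1}-\frac2{2j+2}+\frac1{2j+3}\big)$, so the series sums to $\log2-\frac12$. Its terms with $j\ge1$ therefore sum to $\delta$. For all $a\ge1$, it follows that

$$\Lambda\le aK+\frac1{6a}+\frac\delta{a^3}.$$

The choice $a=\max\{1,(6K)^{-1/2}\}$ gives $\Lambda\le\overline G(K)$. ∎

### B.2 Lower bound

**The case $k\le\frac16$.** Let $q$ be uniform on $[-1,1]$, and let $\pi_1(x)\propto e^{tx}$ on the same interval, with $t>0$. If $F_\theta$ is the distribution function of the density proportional to $e^{\theta x}$, then half of its mean absolute difference is

$$\int_{-1}^1F_\theta(1-F_\theta)=\frac{\coth\theta}{2\theta}-\frac1{2\sinh^2\theta},$$

and its variance is $\theta^{-2}-\sinh^{-2}\theta$. The GCB is the integral of the first expression over $0<\theta<t$, and $K$ is the integral of $\theta$ times the second.

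Use the expansion $\coth\theta=\theta^{-1}+\sum_{j\ge1}(-1)^{j-1}c_j\theta^{2j-1}$, where $c_j=2\zeta(2j)/\pi^{2j}$. Here $c_1=\frac13$, $c_2=\frac1{45}$, $c_3=\frac2{945}$ and $c_{j+1}\le c_j/\pi^2$. This gives

$$\Lambda=\sum_{j\ge1}(-1)^{j-1}\frac{jc_j}{2j-1}t^{2j-1},\qquad K=\sum_{j\ge1}(-1)^{j-1}\frac{(2j-1)c_j}{2j}t^{2j}.$$

For $t^2\le\frac65$, both series alternate with decreasing terms. Therefore

$$\Lambda\ge\frac t3\Big(1-\frac{2t^2}{45}\Big),\qquad\frac{t^2}6-\frac{t^4}{60}\le K\le\frac{t^2}6-\frac{t^4}{60}+\frac{t^6}{567},$$

and so

$$\Lambda^2-\frac{2K}3\ge\frac{t^4}9\Big[\frac1{90}-\Big(\frac2{189}-\frac4{2025}\Big)t^2\Big]\ge0.$$

At $t^2=\frac65$, we have $K\ge0.176>\frac16$. By continuity, each $k\in(0,\frac16]$ is the forward divergence of a pair with bounded $\ell$ and $\Lambda\ge G(k)$.

**The case $k>\frac16$.** Start from the pair just constructed with $K=\frac16$ and $\Lambda\ge\frac13$. Fix $k'\in(\frac16,k)$ and apply Lemma A.2 $n$ times with $p=1-e^{-(k'-1/6)/n}$. If the added target masses are small enough, the resulting pair has $K<k$ and $\Lambda\ge\frac13+np-\frac1n$. This lower bound tends to $k'+\frac16$ as $n\to\infty$. Now let $k'\uparrow k$.

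**Embedding in an exponential family.** Given any of these pairs, consider on $\mathcal X\times\{-1,1\}$ the target $\pi_1(x)/2$ and the family $q_\phi(x,z)=q(x)e^{\phi z}/(2\cosh\phi)$, $\phi\in\mathbb R$. The family has full rank, and it is PT-suitable because each log density ratio is bounded. Its forward divergence is $K+\log\cosh\phi$. This is uniquely minimized at $\phi=0$, where the GCB equals $\Lambda(q,\pi_1)$. ∎

## C Proof of Proposition 2

1. Let $\omega(\beta)=\beta/K+(1-\beta)/R$. Lemma A.1 gives $\int_0^1\omega\sigma^2=2$, and Cauchy–Schwarz gives

$$\Lambda^2\le\frac13\int_0^1\omega\sigma^2\int_0^1\frac1\omega=\frac23\,\frac{KR\log(R/K)}{R-K}.$$

The other inequalities hold because the geometric mean is at most the logarithmic mean and at most the arithmetic mean.

2. By additivity and symmetry, $\Lambda=\Lambda(q,\pi_{1/2})+\Lambda(\pi_1,\pi_{1/2})$. Apply Theorem 1 to both terms and use

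$$\mathrm{KL}(\pi_{1/2}\|q)+\mathrm{KL}(\pi_{1/2}\|\pi_1)=-2\psi(\tfrac12).$$

3. The lower bound is Lemma A.1(3). It is an equality on a two-point space, where $\lambda$ is the absolute derivative of the mass of either point and that mass is monotone.

For the upper bound, let $Z_+(\beta)$ and $Z_-(\beta)$ be the integrals of $qe^{\beta\ell}$ over $\{\ell>0\}$ and $\{\ell\le0\}$. The first is nondecreasing and the second is nonincreasing, so

$$\lambda\le\mathbb E|L_\beta|=\frac{Z_+'-Z_-'}{Z_++Z_-}\le\frac{Z_+'}{Z_++Z_-(1)}+\frac{-Z_-'}{Z_+(0)+Z_-}.$$

We have $Z_++Z_-=1$ at both endpoints, and $Z_+(0)+Z_-(1)=1-\mathrm{TV}$. Each term on the right thus integrates to $-\log(1-\mathrm{TV})$.

For sharpness, start from a one-point space and put $p=1-(1-v)^{1/n}$. Apply Lemma A.2 $n$ times, and then $n$ more times with the roles of reference and target exchanged. Choose each $\epsilon$ sufficiently small. The original point then has mass $1-v+o(1)$ under both laws, and the added points have total overlap $o(1)$. Hence $\mathrm{TV}\to v$ as $n\to\infty$, while $\Lambda\ge2np-o(1)\to-2\log(1-v)$. ∎

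## D Proof of Proposition 3

Assume $q\ne\pi_1$, since otherwise every swap is accepted. Let $r(a,b)$ be the rejection rate between $\pi_a$ and $\pi_b$, where $0<a<b<1$, and take $L_a,L_b$ independent. Exchanging the two coordinates shows that

$$\mathbb E\big[e^{(b-a)(L_a-L_b)};\,L_a<L_b\big]=\mathbb P(L_b<L_a).$$

This gives the known representation $r(a,b)=\mathbb E\operatorname{sign}(L_b-L_a)$; compare [13].

Write $y=y_b$ and $v(u)=\int_u^1y$. The function $v$ is concave and vanishes at $0$ and $1$. Let $\rho(u)\propto e^{-(b-a)y(u)}$ be a probability density on $(0,1)$. Under $\rho$, the variable $y(u)$ has the law of $L_a-\mathbb EL_b$. Differentiating the density $\pi_b$ gives

$$\partial_br(a,b)=\iint y(u)\operatorname{sign}\big(y(u)-y(u')\big)\rho(u')\,du\,du'.$$

On the set where $y(u)=y(u')$, the factor $y(u)\rho(u')$ is symmetric in $u$ and $u'$. We may therefore replace the sign by $\operatorname{sign}(u-u')$. Together with Lemma A.1(2), this yields

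$$\partial_br(a,b)=2\int_0^1v\rho,\qquad\lambda(b)=2\int_0^1v.\tag{4}$$

We compare these integrals on level sets. For $0<z<\max v$, the set $I=\{v>z\}$ is an interval $(u_1,u_2)$ with $v(u_1)=v(u_2)$. Thus $y$ integrates to zero on $I$ and on its complement, and $y(u_1)<y(u_2)$.

The density $\rho$ is a convex function of $y$. Let $c$ be the affine function that agrees with this convex function at $y(u_1)$ and $y(u_2)$. Since $y$ is nondecreasing, $\rho\le c(y)$ on $I$ and $\rho\ge c(y)$ off $I$. The average of $\rho$ is therefore at most $c(0)$ on $I$ and at least $c(0)$ off $I$. Its overall average is one, so $\int_I\rho\le|I|$.

Integrating over $z$ gives $\int v\rho\le\int v$. By (4), $\partial_br(a,b)\le\lambda(b)$, and hence $r(a,b)\le\int_a^b\lambda$. The rejection rate is the total variation distance between $\pi_a\otimes\pi_b$ and $\pi_b\otimes\pi_a$, so the inequality extends by continuity to the endpoints of the path.

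For the stated schedule, Theorem 1 now gives $r_n\le\Lambda/N\le\frac12$. Hence $\sum_nr_n/(1-r_n)\le2\Lambda$, and (2) gives $\tau(\mathcal B_N)^{-1}\le2+4\Lambda\le4K+3$. ∎

## E Proof of Theorem 5

### E.1 A single stationary round

Fix the parameters of a round and start it at stationarity. Let $X_t$ be the state of the target chain. Split the full state into the fixed leg and the remaining chains. The two kinds of iteration have kernels

$$P_1=B_1\otimes C_1,\qquad P_2=(B_2\otimes C_2)S.$$

Here $B_1,B_2$ are the iterations of NRPT on the fixed leg alone, $C_1,C_2$ act on the remaining chains, and $S$ is the swap kernel between the target and its variational neighbour. Each kernel preserves the relevant product law and is thus an $L^2$ contraction. By Assumption 4, $B=B_1B_2$ has norm at most $1-\kappa$ on mean-zero functions. For PT with a single reference, omit $C_1$, $C_2$ and $S$.

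For even $T$, let $\Sigma_T(f)=\sum_{t=1}^Tf(X_t)$ if the round starts with $P_2$. If it starts with $P_1$, let $\Sigma_T(f)=\sum_{t=0}^{T-1}f(X_t)$.

**Lemma E.1.** *Suppose $\mathbb E_1f=0$, $\mathbb E_1f^2\le s^2$ and $|f|\le b$. For $|\theta|\le\kappa/(10b)$,*

$$\mathbb Ee^{\theta\Sigma_T(f)}\le\exp(11T\theta^2s^2/\kappa).$$

*Moreover, $\mathbb E[\Sigma_T(f)^2]\le22Ts^2/\kappa$.*

*Proof.* Let $D$ denote multiplication by $e^{\theta f}$ in the target coordinate. The moment generating function equals $\langle1,(DP_1DP_2)^{T/2}1\rangle$. Since

$$DP_1DP_2=(H\otimes C_1C_2)S,\qquad H=DB_1DB_2,$$

it is at most $\|H\|^{T/2}$. The operator $H$ involves only the fixed leg.

Put $u=e^{\theta f}-1$ and $z=|\theta|s$. Since $|\theta f|\le\kappa/10$, we have $\|u\|_\infty\le\kappa/9$, $\|u\|_2\le1.06z$ and $0\le\mathbb E_1u\le z^2$. Identifying $u$ with its multiplication operator, write $H=B+E$, where

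$$E=uB+B_1uB_2+uB_1uB_2.$$

The bounds on $u$ give

$$\|E\|\le\frac\kappa2,\qquad\|E1\|_2,\ \|E^*1\|_2\le3z,\qquad|\langle1,E1\rangle|=|2\mathbb E_1u+\langle u,B_1u\rangle|\le4z^2.$$

Decompose $L^2$ into constants and mean-zero functions. The operator $B$ is block diagonal in this decomposition, so

$$\|H\|\le\left\|\begin{pmatrix}1+4z^2&3z\\3z&1-\kappa/2\end{pmatrix}\right\|\le1+4z^2+\frac{9z^2}{\kappa/2}\le1+\frac{22z^2}\kappa.$$

This proves the first claim. The second follows by comparing the terms of order $\theta^2$ at $\theta=0$. ∎

### E.2 Unbounded statistics

Let $\bar f_r=T_r^{-1}\sum_{t=1}^{T_r}f(X_t)$ be the average over a stationary round.

**Lemma E.2.** *Suppose $\mathbb E_1|f|<\infty$ and $\mathbb E_1f=0$. Each of the following probabilities is bounded by a summable sequence in $r$ that does not depend on the parameters of the round.*

1. *$\mathbb P(|\bar f_r|>\epsilon)$, for any fixed $\epsilon>0$.*
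2. *$\mathbb P(|\bar f_r|>9x_r)$, where $x_r=s\sqrt{\log r/(\kappa T_r)}$, provided $s^2=\mathbb E_1f^2<\infty$.*

*Proof.* The difference between $\bar f_r$ and $\Sigma_{T_r}(f)/T_r$ has mean absolute value at most $2\mathbb E_1|f|/T_r$. By Markov's inequality, it exceeds a fixed positive constant, or $x_r$, with summable probability. It suffices to treat $\Sigma_{T_r}(f)/T_r$, with $8$ in place of $9$.

1. Let $f_r=f1_{\{|f|\le T_r\}}$. For large $r$, we have $|\mathbb E_1f_r|\le\epsilon/2$. A union bound, Chebyshev's inequality and Lemma E.1 then bound the probability by

$$T_r\,\pi_1(|f|>T_r)+\frac{88\,\mathbb E_1f_r^2}{\kappa\epsilon^2T_r}.$$

Both terms are summable, because $\sum_rT_r1_{\{T_r<|f|\}}\le2|f|$ and $\sum_rf_r^2/T_r\le2|f|$.

2. Assume $s>0$ and $r\ge2$. Put

$$\theta_r=\frac{7\kappa x_r}{22s^2},\qquad b_r=\frac\kappa{20\theta_r}=\frac{11s^2}{70x_r}.$$

Split $f$ into the centred versions of $f1_{\{|f|\le b_r\}}$ and $f1_{\{|f|>b_r\}}$. The first is bounded by $2b_r$ and has variance at most $s^2$. By Lemma E.1 with $\theta=\pm\theta_r$, its average exceeds $7x_r$ in absolute value with probability at most $2r^{-49/44}$.

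By Markov's inequality, the average of the second exceeds $x_r$ in absolute value with probability at most

$$\frac2{x_r}\mathbb E_1\big[|f|;\,|f|>b_r\big]=\frac{140}{11s^2}\,\mathbb E_1\big[|f|\,b_r1_{\{b_r<|f|\}}\big].$$

Since $b_{r+1}/b_r\ge\sqrt{2\log2/\log3}>1$, we have $\sum_rb_r1_{\{b_r<|f|\}}\le C|f|$ for a universal $C$. These probabilities are therefore summable as well. ∎

### E.3 The adaptive sequence

Let $m=\mathbb E_1[\eta]$, and fix an integer $M$. On the event $w(\hat\phi_r)\le M$, the conditional law of round $r$ is at most $M$ times the law of a stationary round. Apply Lemma E.2 to each coordinate of $\eta-m$, followed by the Borel–Cantelli lemma. Almost surely, for every integer $M$,

$$\|\hat m_r-m\|\,1_{\{w(\hat\phi_r)\le M\}}\to0.\tag{5}$$

Under the second moment condition, we obtain in the same way

$$\limsup_r\sqrt{T_r/\log r}\;\|\hat m_r-m\|\,1_{\{w(\hat\phi_r)\le M\}}\le9\sqrt{\operatorname{tr}\operatorname{Cov}_1(\eta)/\kappa}.\tag{6}$$

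Choose a closed ball centred at $m$ and contained in $\nabla A(\Phi)$. Its preimage is compact, so it lies in some $\Phi_J$. The function $w$ is bounded on $\Phi_J$. By (5), for all large $r$, if $\hat\phi_r\in\Phi_J$, then the next moment equation has its solution in $\Phi_J$.

Suppose there were infinitely many resets. At arbitrarily late rounds, we would then have $\hat\phi_r=\hat\phi_1\in\Phi_J$ with the counter at least $J$. By induction, no further reset could occur, which is a contradiction.

Hence the sequence $(\hat\phi_r)$ stays in a compact set, and the indicators in (5) and (6) all equal one for some $M$. For large $r$, we have $\nabla A(\hat\phi_{r+1})=\hat m_r$. This gives $\hat\phi_r\to\phi_{\rm KL}$. It also gives the stated rate, since $\log\log T_r\sim\log r$.

Finally, $m=\nabla A(\phi_{\rm KL})$ implies

$$\mathrm{KL}(\pi_1\|q_\phi)=K_*+A(\phi)-A(\phi_{\rm KL})-(\phi-\phi_{\rm KL})^\top\nabla A(\phi_{\rm KL}).$$

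Near $\phi_{\rm KL}$, the right side is $K_*+O(\|\nabla A(\phi)-m\|^2)$. Theorem 1 now gives both statements about the GCB. ∎

## F Proof of Proposition 6

**Upper bound.** Let $\Sigma$ be the covariance of $\pi_1$. The slicing theorem [15], in its form for log-concave densities, states that $\|\pi_1\|_\infty(\det\Sigma)^{1/2}\le C_0^d$ for a universal $C_0$. As observed in [14], such a bound controls the divergence from the moment-matched normal distribution:

$$K=\mathbb E_1[\log\pi_1]+\tfrac12\log\big((2\pi e)^d\det\Sigma\big)\le d\log\big(C_0\sqrt{2\pi e}\big).$$

Theorem 1 gives the claim.

**Lower bound.** Let $\gamma=N(0,I_d)$ and $Q_0=[-\sqrt3,\sqrt3]^d$. Choose centred cubes $Q_0\subset Q_1\subset\dots\subset Q_{n-1}$ with $\gamma(Q_j)=\gamma(Q_0)^{1-j/n}$, and set $Q_n=\mathbb R^d$. For $M>1$, consider the positive log-concave density

$$\pi_1(x)\propto\exp\Big(-\sum_{i=0}^{n-1}M^{2i+2}\operatorname{dist}(x,Q_i)\Big).$$

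It has mean zero. As $M\to\infty$, its covariance tends to that of the uniform law on $Q_0$, which is $I_d$. Thus $q\to\gamma$.

Put $a_j=M^{-2j-1}$ for $0\le j\le n$. Then $a_jM^{2i+2}$ tends to infinity for $i\ge j$ and to zero for $i<j$. By dominated convergence, $\pi_{a_j}\to\gamma(\cdot\mid Q_j)$ in total variation. Apply Lemma A.1(3) to the event $Q_{j-1}$ on each interval $[a_j,a_{j-1}]$ and add the results:

$$\liminf_{M\to\infty}\Lambda(q,\pi_1)\ge n\big(1-\gamma(Q_0)^{1/n}\big).$$

As $n\to\infty$, the right side tends to $-\log\gamma(Q_0)$. Since $\gamma(Q_0)<0.92^d$, this exceeds $0.08\,d$. ∎
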